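# Size-Independent Convergence of the Newton-Based AOR Method: Undecidability for Block Stencils and a Finite-Grid Test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Peng and Yu observed that the iteration count of the Newton-based SOR method for generalized absolute value equations hardly depends on the problem size. They left open a proof of this behavior and the determination of optimal parameters. We study both questions for constant-coefficient stencils on square grids, with a shift proportional to the diagonal, in the worst case over right-hand sides and initial vectors. When several unknowns per node are allowed, neither question has an algorithmic answer. Size independence holds below an explicit diagonal dominance threshold. It is undecidable as soon as that threshold is exceeded, even for symmetric five-point block stencils on which the method converges for every grid size. Exact optimality of a given parameter is undecidable even below the threshold, if nonsymmetric stencils are admitted. On the other hand, under a dominance condition on the triangular factor, fast convergence on one sufficiently large grid certifies fast convergence on all larger grids. We also find the limiting residuals for the two original test problems.

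**Keywords:** Newton-based AOR; generalized absolute value equation; size-independent convergence; optimal parameter; undecidability

## 1. Introduction

This paper concerns the generalized absolute value equation (GAVE)

$$Ax-B|x|=b,\tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the modulus being taken entrywise. The equation goes back to Rohn [1] and contains the linear complementarity problem (LCP); see the survey [2]. Zhou, Wu and Li [3] introduced Newton-based matrix splitting methods for (1), among them the following accelerated over-relaxation scheme.

**Method 1** (The NAOR method [3]). Write $A=D_A-L-U$, with $D_A$ diagonal and $L$, $U$ strictly lower and strictly upper triangular. Given $\alpha>0$, $\beta\in\mathbb R$, a shift $\Omega$ and a vector $x^{(0)}$, compute

$$x^{(k+1)}=x^{(k)}-P^{-1}\big(Ax^{(k)}-B|x^{(k)}|-b\big),\qquad P=\Omega+\tfrac1\alpha(D_A-\beta L).$$

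The choice $\beta=\alpha$ is the NSOR method.

Chen, Peng and Yu [4] enlarged the known convergence region of Method 1 for $H_+$-matrices with $\rho(D_A^{-1}(|L|+|U|+|B|))<1$. Their experiments on five-point problems gave iteration counts almost unaffected by the grid size, so they recommended tuning $\alpha$ on small problems. They closed with two questions: how to prove size independence, and how to find optimal parameters.

For $B=0$ and a symmetric positive definite, consistently ordered $A$, Young's theory [5] obtains both the rate and the optimal parameter from one spectral radius. For (1), there are further sufficient convergence conditions [6,7] and a parameter analysis of the different SOR-like method [8]. Some questions about a single matrix, such as the P-matrix property and the value of a condition number, are co-NP-hard or NP-hard [9,10]. These results do not address the limit of growing size.

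We take $\Omega$ proportional to $D_A$ and consider worst-case errors for constant-coefficient stencils with $s$ unknowns per node. Our results are as follows.

(i) Size independence of the NSOR method is undecidable immediately beyond an explicit dominance threshold. This holds for symmetric five-point stencils with arbitrary $s$, and for symmetric stencils of arbitrary width with $s=12$, even when convergence on every grid is guaranteed (Theorem 1).

(ii) For five-point block stencils, it is undecidable whether *any* choice of parameters is size-independent, and whether the condition numbers stay bounded (Theorem 2).

(iii) For possibly nonsymmetric block stencils that satisfy the hypotheses of [4], with $\Omega=D_A$, it is undecidable whether $\alpha=8$ is exactly optimal in the large-grid limit (Theorem 3).

(iv) Under a dominance condition on $P$, worst-case performance transfers from one grid to all larger ones, provided that the side of the test grid is large compared with the number of steps (Theorem 4).

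Scalar stencils are covered by (iv), but not by (i)–(iii).

The closest earlier work lies in other fields. Stability of saturated linear systems is undecidable [11]; there the difficulty already occurs in a single finite-dimensional system. The use of tilings to make a large-lattice limit undecidable is familiar from the spectral gap problem [12] and from rapid mixing of open quantum systems [13]. Result (iv) is a finite-size criterion in the spirit of Knabe [14]. Our proofs also use Young's two-cyclic eigenvalue relation [5], a frequency-domain energy argument as in [15], and a localization argument from limit operator theory [16]. The new ingredient is an encoding of tilings that controls the iteration for every right-hand side and every sequence of sign changes.

Section 2 contains the definitions and the tiling lemmas, and Section 3 the main theorems. Section 4 treats the test problems of [4], and Section 5 concludes.

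## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. The order $\le$ is entrywise, and $\preceq$ is the semidefinite order. A signature matrix is diagonal with entries $\pm1$. A matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\rho(D_A^{-1}(|L|+|U|))<1$. Distances in $\mathbb Z^2$ use the maximum norm. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they do not depend on the grid, the step or the vectors involved.

A *stencil* is a finitely supported family $(A_j)_{j\in\mathbb Z^2}$ of matrices of equal size. An $s\times s$ stencil acts on the grid $\Lambda_m=\{1,\dots,m\}^2$ by

$$(Ax)_p=\sum_jA_jx_{p+j},\qquad p\in\Lambda_m,$$

where $x:\Lambda_m\to\mathbb R^s$ is extended by zero. It is *five-point* if $A_j=0$ for $|j_1|+|j_2|>1$. The $n=sm^2$ unknowns are numbered component by component, each component lexicographically. Then $D_A$, $L$ and $U$ are also given by stencils.

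Throughout, $A$ and $B$ are stencils, $D_A$ has positive diagonal, and $\Omega=\omega D_A$ with $\omega>0$. Row scaling does not change the iterates, so we assume $D_A=I$ until Section 4. Then

$$P=\theta I-\gamma L,\qquad \theta=\omega+1/\alpha,\qquad\gamma=\beta/\alpha,$$

and the NSOR method has $\gamma=1$. Put

$$\varrho=\sup_m\big\||L|+|U|+|B|\big\|,\qquad \ell=\sup_m\big\||L|\big\|.$$

For symmetric $A$ and $B$, $\varrho$ is the supremum over $m$ of the spectral radius used in [4].

If $x^*$ solves (1), the errors $e^{(k)}=x^{(k)}-x^*$ satisfy

$$Pe^{(k+1)}=(P-A)e^{(k)}+B\big(|x^*+e^{(k)}|-|x^*|\big).\tag{2}$$

Let $g_m(k)$ be the supremum of $\|e^{(k)}\|/\|e^{(0)}\|$ over all $x^*$ and all $e^{(0)}\ne0$ on $\Lambda_m$. Then $g_m(k+l)\le g_m(k)g_m(l)$. Define

$$R=\inf_{k\ge1}\Big(\limsup_{m\to\infty}g_m(k)\Big)^{1/k}.$$

If $\|P^{-1}\|$ is bounded in $m$, this infimum is a limit by Fekete's lemma.

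We call the method *size-independent* if $R<1$. Equivalently, every prescribed error reduction takes a bounded number of steps on all large grids.

The method *converges on* $\Lambda_m$ if (1) has a unique solution for each $b$ and the iterates tend to it from each $x^{(0)}$. This holds whenever $g_m(k)\to0$. Indeed, two solutions would give a constant error sequence, so $x\mapsto Ax-B|x|$ is injective. By invariance of domain its image is an open cone containing $0$, hence all of $\mathbb R^n$.

A *Wang tile* is a unit square with colored edges. One color is called blank. Given a finite tile set, a *patch* places tiles, without rotation, on a nonempty set of cells of $\mathbb Z^2$ so that all adjacent edges agree. Empty cells count as having four blank edges.

**Lemma 1** ([17,18])**.** *No algorithm decides whether a given finite tile set tiles the plane. No algorithm decides whether it has a finite patch.*

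Let $F$ be a rational stencil, possibly rectangular, acting on fields $u=(u',u''):\mathbb Z^2\to\mathbb R^t\times\mathbb R^t$. Put $J(u',u'')=(u'',u')$. A *pattern* of $F$ is a bounded field $u\neq0$ with

$$Fu=0,\qquad |Ju|=|u|\qquad\text{on }\mathbb Z^2 .$$

A pattern is *finite* if its support is finite.

We always scale $F$ so that the moduli of all its coefficients sum to at most $1$. Let $N$ be the stencil $F^TF$, the product being formed on $\mathbb Z^2$. On every grid,

$$u^TNu=\|Fu\|^2,\qquad 0\preceq N\preceq I,\qquad \big\||N|\big\|\le1,$$

where $Fu$ is evaluated on all of $\mathbb Z^2$.

**Lemma 2.** *(i) No algorithm decides whether $F$ has a pattern, even if $F$ is known to have no finite pattern. This remains true if $N$ is required to be five-point, or alternatively if $t=3$.*

*(ii) No algorithm decides whether $F$ has a finite pattern, even if $N$ is five-point.*

**Proof.** Put $z=u'+u''$ and $w=u'-u''$. Then $|Ju|=|u|$ means that $z_aw_a=0$ at every node, for every index $a$.

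*Five-point construction.* Let $a=1,\dots,t$ label the tiles. Let $Fu=0$ consist of the equations

$$w_{p,a}=\sum_{a'\ne a}z_{p,a'}$$

and, for each pair of adjacent nodes $p,p'$ and each nonblank color,

$$\sum_{a\text{ shows this color towards }p'}z_{p,a}=\sum_{a\text{ shows this color towards }p}z_{p',a}.$$

Each equation involves at most two adjacent nodes, so $N$ is five-point.

In a pattern, $z_{p,a}(\sum_{a'}z_{p,a'}-z_{p,a})=0$, so every nonzero $z_{p,a}$ equals the sum of all of them. Hence at most one is nonzero. Placing the corresponding tile at $p$ gives a patch with the same support as $u$. Conversely, the indicator functions of the tiles in a patch define a pattern. This proves (ii).

If no tile uses the blank color, the patches are exactly the tilings of the plane. This proves the five-point case of (i).

*Construction with $t=3$.* Label the tiles $0,\dots,T-1$. Encode an assignment of tiles by the $0/1$ array $d$ with $d(Ti+a,j)=1$ when cell $(i,j)$ carries tile $a$. The rules "one tile per cell" and "colors agree" are finitely many equations $f_l(d)_p=0$, imposed at all $p\in T\mathbb Z\times\mathbb Z$. Each $f_l$ is a translation-invariant affine map with integer coefficients.

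Choose an integer $K$ larger than all values $|f_l(d)_p|$ on $0/1$ arrays. The equations are then equivalent to $\sum_lK^lf_l(d)_p=0$. Write this as $(Ed)_p=c_0$, with a scalar stencil $E$.

Let $Fu=0$ express the following linear conditions:

- $z_1+w_1=z_2+w_2$, and this number $\tau$ is the same at all nodes;
- $z_1$ is constant on columns and has sum $\tau$ on any $T$ horizontally consecutive nodes;
- $z_3=z_1$ and $w_3=Ez_2-c_0\tau$.

In a pattern, $z_1$ and $z_2$ take values in $\{0,\tau\}$. Thus $\tau\ne0$, the pattern is not finite, and we may scale it to $\tau=1$. Then $z_1$ is the indicator of a translate of $T\mathbb Z\times\mathbb Z$, and $z_3w_3=0$ says that the corresponding translate of $z_2$ encodes a tiling. Every tiling arises in this way. □

**Lemma 3.** *(i) If $F$ has no pattern, there is $\delta>0$ such that, on every grid,*

$$\|Nu\|^2+\|u-Jv\|^2\ge\delta\|u\|^2\qquad\text{whenever }|v|\le|u|.\tag{3}$$

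*If $F$ has no finite pattern, (3) holds with some $\delta=\delta_m>0$.*

*(ii) If $F$ has a pattern, every grid carries some $u\ne0$ with $|Ju|=|u|$ and $u^TNu\le Cm^{-2}\|u\|^2$. If $F$ has a finite pattern, one can achieve $Nu=0$ for all large $m$.*

**Proof.** (i) Put $\Psi(u)=(Fu,|Ju|-|u|)$, and suppose that there is no pattern. Then

$$\sup_p\|u_p\|\le C\sup_p\|\Psi(u)_p\|\tag{4}$$

for all finitely supported $u$. Otherwise, normalize a violating sequence and translate a node of maximal norm to the origin. A pointwise limit of a subsequence is then a pattern.

Fix a node $p'$ and apply (4) to $\phi u$, where $\phi(p)=\exp(-\mu|p-p'|)$ and $0<\mu\le1$. Since $F$ has finite range,

$$\|\Psi(\phi u)_p-\phi(p)\Psi(u)_p\|\le C\mu\sup_{p''}\phi(p'')\|u_{p''}\|.$$

For a small fixed $\mu$ this term can be absorbed, which gives

$$\|u_{p'}\|^2\le C\sum_p\exp(-2\mu|p-p'|)\,\|\Psi(u)_p\|^2.$$

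Summing over $p'$ yields $\|u\|^2\le C\|\Psi(u)\|^2$. If only finite patterns are excluded, the same inequality holds on $\Lambda_m$ with $C=C_m$, by compactness of the unit sphere.

Now let $|v|\le|u|$. Then $|u|-|Ju|\le|u-Jv|$, and the left side changes sign under $J$. Hence $\||Ju|-|u|\|^2\le2\|u-Jv\|^2$. It follows that

$$\|u\|^2\le C\big(\|Nu\|\,\|u\|+2\|u-Jv\|^2\big),$$

which implies (3).

(ii) The function $\phi(p)=\operatorname{dist}(p,\mathbb Z^2\setminus\Lambda_m)$ is $1$-Lipschitz. It is at least $m/4$ on a square $Y\subset\Lambda_m$ of side at least $m/2$. Translate a pattern $\bar u$ so that $\|\mathbf 1_Y\bar u\|$ is at least half of its supremum over all translates, and put $u=\phi\bar u$. Since $F\bar u=0$,

$$(Fu)_p=\sum_j\big(\phi(p+j)-\phi(p)\big)F_j\bar u_{p+j}.$$

Only nodes within a fixed distance of $\Lambda_m$ contribute, and boundedly many translates of $Y$ cover them. Thus $\|Fu\|\le C\|\mathbf 1_Y\bar u\|\le4C\|u\|/m$.

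A finite pattern can simply be translated into $\Lambda_m$ when $m$ is large. □

## 3. Size-Independence Theorems

### 3.1. A GAVE That Detects Patterns

Fix $\theta>1/2$ and $r$ with $|1-1/\theta|<r\le1$, where $r=1$ if $\theta=1$. Put

$$h(\lambda)=\theta\lambda+1-\theta,\qquad h_0=\theta r-|\theta-1|>0 .$$

For $\varepsilon>0$ define

$$\begin{aligned}
&\xi=-1,&&\sigma(\nu)=\varepsilon\nu,&&\kappa=h_0&&\text{if }\theta<1,\\
&\xi=1,&&\sigma(\nu)=\varepsilon(1-\nu),&&\kappa=h_0-r\varepsilon^2/h_0&&\text{if }\theta\ge1 .
\end{aligned}$$

To $F$ we attach the symmetric stencils

$$A=\begin{pmatrix}I&-G\\-G&I\end{pmatrix},\qquad B=\begin{pmatrix}\kappa J&0\\0&0\end{pmatrix},\qquad G=\sigma(N).\tag{5}$$

They have $s=4t$ and are five-point if $N$ is. Also $\||G|\|\le2\varepsilon$, so $\varrho\le|\kappa|+2\varepsilon$. If $\varepsilon<1/2$, then $A$ is a positive definite $H_+$-matrix.

Put $\lambda_0=\xi r$ and

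$$Q(\lambda,\nu)=\frac{\xi}{\kappa}\Big(h(\lambda)-\frac{\lambda\,\sigma(\nu)^2}{h(\lambda)}\Big).$$

**Lemma 4.** *There is $\varepsilon_0=\varepsilon_0(\theta,r)>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. We have $\kappa>0$, the zeros of $h(\lambda)^2-\lambda\sigma(\nu)^2$ lie in $|\lambda|<r$ for all $\nu\in[0,1]$, and for some $\eta>0$,*

$$|Q(\lambda,\nu)|^2\ge1+\eta\big(\nu^2+|Q(\lambda,\nu)-1|^2\big)\qquad(|\lambda|=r,\ 0\le\nu\le1).\tag{6}$$

*If $r=1$ and $\theta\ge1$, one may take $\varepsilon_0=1$.*

**Proof.** Since $h(\lambda_0)=\xi h_0$, substitution shows that, whenever $\kappa>0$,

$$Q(\lambda_0,0)=1,\qquad Q(\lambda_0,\nu)\ge1+c\nu^2 .\tag{7}$$

The function $Q$ is Lipschitz on the set in (6). Therefore (6) follows from

$$|Q(\lambda,\nu)|^2\ge1+c\big(\nu^2+|\lambda-\lambda_0|^2\big).\tag{8}$$

On the circle $|\lambda|=r$ we have

$$|h(\lambda)|^2=h_0^2+\frac{\theta|\theta-1|}{r}|\lambda-\lambda_0|^2.\tag{9}$$

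*Case 1: $\theta\ne1$ and $\varepsilon$ is small.* Then $\kappa>0$, and the zeros are close to $1-1/\theta$. Write

$$\kappa^2|Q|^2=|h|^2+\sigma^2\psi(\lambda,\sigma),\qquad \psi=-2\operatorname{Re}(\lambda\bar h/h)+\sigma^2r^2/|h|^2 .$$

The function $\psi$ is smooth and even in $\arg(\lambda/\lambda_0)$. Hence $|\psi(\lambda,\sigma)-\psi(\lambda_0,\sigma)|\le C|\lambda-\lambda_0|^2$, uniformly for $0\le\sigma\le1$. For small $\varepsilon$, (9) then gives

$$|Q(\lambda,\nu)|^2\ge Q(\lambda_0,\nu)^2+c|\lambda-\lambda_0|^2,$$

and (8) follows from (7).

*Case 2: $r=1$, $\theta\ge1$ and $\varepsilon<1$.* Here $\kappa=1-\varepsilon^2$ and $\kappa Q(1,\nu)=1-\sigma^2$. For $|\lambda|\ge1$ we have $|h(\lambda)|\ge|\lambda|$, so no zero lies there.

If $\theta>1$, then on the unit circle $\kappa|Q|\ge|h|-\sigma^2\ge1-\sigma^2+c|\lambda-1|^2$. With (7), this gives (8).

If $\theta=1$, then $\kappa^2|Q|^2=(1-\sigma^2)^2+\sigma^2|\lambda-1|^2$. For $\nu\le1/2$ we use $\sigma\ge\varepsilon/2$ and (7). For $\nu>1/2$, (7) alone suffices, because $|\lambda-1|\le2$. □

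**Lemma 5.** *Let $0<\varepsilon<\varepsilon_0$, and apply the NSOR method with parameter $\theta$ to (5).*

*(i) If $F$ has no pattern, then $R<r$.*

*(ii) If $F$ has no finite pattern, then $r^{-k}g_m(k)\to0$ for every $m$.*

*(iii) If $F$ has a pattern, then $R=r$, and $g_m(k)\ge r^k(1-Cm^{-2})^k$ for all $k$ and all large $m$.*

*(iv) If $F$ has a finite pattern, then all large grids carry an error sequence $e^{(k)}=\lambda_0^ke^{(0)}\neq0$.*

**Proof.** Write $e^{(k)}=(u^{(k)},y^{(k)})$ and $x^*=(u^*,y^*)$. Equation (2) becomes

$$\begin{aligned}\theta u^{(k+1)}&=(\theta-1)u^{(k)}+Gy^{(k)}+\xi\kappa f^{(k)},\\ \theta y^{(k+1)}&=(\theta-1)y^{(k)}+Gu^{(k+1)},\end{aligned}\tag{10}$$

where $f^{(k)}=Jv^{(k)}$ and $v^{(k)}=\xi(|u^*+u^{(k)}|-|u^*|)$. In particular, $|v^{(k)}|\le|u^{(k)}|$.

*Upper bounds.* Regard (10) as a linear system with input $f$. An orthogonal diagonalization of $N$ splits it into $2\times2$ systems, one for each eigenvalue $\nu\in[0,1]$. Their eigenvalues are the zeros in Lemma 4. These systems belong to a compact family, so their free solutions are bounded by $Cr_1^k$ times the initial norm, with a common $r_1<r$.

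For a sequence $u$ put

$$\|u\|_K^2=\sum_{0\le k<K}r^{-2k}\|u^{(k)}\|^2 .$$

Let $\tilde u$ be the response to the truncated input $f^{(0)},\dots,f^{(K-1)},0,0,\dots$ from zero initial data. Up to step $K$, the difference $u-\tilde u$ is a free solution. Hence $\|u-\tilde u\|_{K+1}\le C\|e^{(0)}\|$.

Let $\hat u(\lambda)=\sum_k\tilde u^{(k)}\lambda^{-k}$, and let $\hat f$ be the same transform of the truncated input. Eliminating $y$ from (10) gives $\hat f=Q(\lambda,N)\hat u$ on $|\lambda|=r$. By (6) and Parseval's identity, after dropping nonnegative terms,

$$\|\tilde u\|_{K+1}^2+\eta\|N\tilde u\|_K^2+\eta\|\tilde u-f\|_K^2\le\|f\|_K^2\le\|u\|_K^2 .$$

Replace $\tilde u$ by $u$ using the triangle inequality, and apply (3) at each step. For every $\delta\ge0$ for which (3) holds, we get

$$\big(\|u\|_{K+1}^2+\eta\delta\|u\|_K^2\big)^{1/2}\le\|u\|_K+C\|e^{(0)}\|.\tag{11}$$

Since $|1-1/\theta|<r$, the second equation of (10) also gives $\|y\|_K\le C(\|u\|_K+\|e^{(0)}\|)$.

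Taking $\delta=0$ in (11) yields $\|u\|_K\le CK\|e^{(0)}\|$. Thus $g_m(k)\le C(k+1)r^k$, and $R\le r$ for every $F$.

If $\delta>0$, then (11) bounds $\|u\|_K$ uniformly in $K$. Hence

$$\sum_{k\ge0}r^{-2k}\|e^{(k)}\|^2\le C_\delta\|e^{(0)}\|^2$$

for some $C_\delta>1$. Every tail of an error sequence is again an error sequence. So $V_k=\sum_{j\ge k}r^{-2j}\|e^{(j)}\|^2$ satisfies $V_k\le C_\delta(V_k-V_{k+1})$, and

$$r^{-2k}g_m(k)^2\le C_\delta(1-1/C_\delta)^k .$$

Lemma 3(i) now proves (i) and (ii).

*Lower bounds.* Take $u$ from Lemma 3(ii). Since $|Ju|=|u|$, there is a signature matrix $S$ that commutes with $J$ and satisfies $JSu=u$. For real $\lambda$ with $h(\lambda)\ne0$, the matrix

$$Z(\lambda)=Q(\lambda,N)-JS$$

is symmetric.

Choose $u^*=\xi S\mathbf 1$, where $\mathbf 1$ is the vector of ones. Then $f^{(k)}=JSu^{(k)}$ as long as $|u^{(k)}|\le\mathbf 1$. Consequently, if $|\lambda|\le1$ and $u_0$ is a small nonzero null vector of $Z(\lambda)$, then

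$$e^{(k)}=\lambda^k\big(u_0,\ \lambda Gu_0/h(\lambda)\big)\tag{12}$$

is an exact error sequence. If $Nu=0$, then $Z(\lambda_0)u=0$. This proves (iv).

In general, $Z(\lambda_0)\succeq0$ by (7). The number $\lambda_0\,\partial_\lambda Q(\lambda_0,0)$ equals $r\theta/\kappa$ for $\theta<1$, and $r(\theta+\varepsilon^2(\theta-1)/h_0^2)/\kappa$ for $\theta\ge1$. It is positive in both cases. Hence, for small $\tau\ge0$,

$$Q((1-\tau)\lambda_0,\nu)\le1-c\tau+C\nu ,$$

and therefore

$$u^TZ((1-\tau)\lambda_0)u\le(-c\tau+Cm^{-2})\|u\|^2 .$$

For large $m$, the smallest eigenvalue of $Z((1-\tau)\lambda_0)$ thus vanishes at some $\tau\in[0,Cm^{-2}]$. Now (12) and $R\le r$ prove (iii). □

### 3.2. Undecidability

**Theorem 1.** *Let $\theta>1/2$ be rational, and put $\varrho_*=\min\{1,2\theta-1\}$.*

*(i) If $\varrho<\varrho_*$ and $0\le\gamma\le1$, then $R\le(|\theta-1|+\varrho)/\theta<1$.*

*(ii) Let $\varrho_0>\varrho_*$. Let $\mathcal C$ be the class of rational stencil pairs for which $A$ and $B$ are symmetric, $A$ is a positive definite $H_+$-matrix with $D_A=I$, and $\varrho<\varrho_0$. No algorithm decides, for pairs in $\mathcal C$, whether the NSOR method is size-independent.*

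*This remains true under the promise that the method converges on every grid and that either $R<1$ or*

$$g_m(k)\ge(1-Cm^{-2})^k\qquad\text{for all }k\text{ and all large }m .$$

*In addition, the stencils may be required to be five-point, or alternatively to have $s=12$.*

*(iii) No algorithm decides, for five-point pairs in $\mathcal C$, whether the NSOR method converges on every grid.*

**Proof.** Part (i) is a standard comparison estimate, included to locate the threshold. By (2),

$$\theta|e^{(k+1)}|\le\gamma|L||e^{(k+1)}|+\big(|\theta-1|I+(1-\gamma)|L|+|U|+|B|\big)|e^{(k)}| .$$

Take $(|\theta-1|+\varrho)/\theta<r\le1$. Multiply by $r^{-k-1}$ and sum over $k<K$. The vector $a=\sum_{k\le K}r^{-k}|e^{(k)}|$ then satisfies

$$\theta\|a\|\le\theta\|e^{(0)}\|+r^{-1}(|\theta-1|+\varrho)\|a\| .$$

Hence $g_m(K)\le Cr^K$, which proves (i).

For (ii) and (iii), take $r=1$ in (5), so that $\kappa\le\varrho_*$. Fix a rational $\varepsilon$ with

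$$0<\varepsilon<\min\{\varepsilon_0,\ 1/4,\ (\varrho_0-\varrho_*)/2\}.$$

This choice does not depend on $F$, so (5) is a computable map from $F$ into $\mathcal C$.

If $F$ has no finite pattern, Lemma 5 shows that the promise holds, and that $R<1$ exactly when $F$ has no pattern. Lemma 2(i) gives (ii).

By Lemma 5(ii) and (iv), the method converges on every grid exactly when $F$ has no finite pattern. Lemma 2(ii) gives (iii). □

Following [10], define the condition number

$$\operatorname{cond}_m=\sup\{\|(A-BD)^{-1}\|:\ D\text{ diagonal},\ |D|\le I\}.$$

**Theorem 2.** *There is a computable sequence of rational symmetric five-point stencil pairs for which the NSOR method converges on every grid for every $\theta\ge1$. Each pair satisfies one of the following statements, and no algorithm decides which.*

*(a) The numbers $\operatorname{cond}_m$ are bounded, and the NSOR method is size-independent for every $\theta\ge1$.*

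*(b) We have $\operatorname{cond}_m\ge cm^2$, and the NAOR method is size-independent for no $\theta>0$ and $\gamma\in\mathbb R$.*

**Proof.** Use the five-point instances of Lemma 2(i). Take (5) with $r=1$, $\theta\ge1$ and $\varepsilon=1/4$. Then $G=(I-N)/4$ and $\kappa=15/16$ do not depend on $\theta$. Lemma 5(ii) gives convergence on every grid.

Let $x=(u,y)$, and let $v$ be the first block of $Dx$. Then

$$x^T(A-BD)x=\|y-Gu\|^2+\varepsilon^2u^T(2N-N^2)u+\kappa\big(\|u\|^2-u^TJv\big).\tag{13}$$

Here $2N-N^2\succeq N^2$. Since $\|v\|\le\|u\|$, the last bracket is at least $\frac12\|u-Jv\|^2$.

If $F$ has no pattern, (3) shows that (13) is at least $c\|x\|^2$. Together with Lemma 5(i), this gives (a).

If $F$ has a pattern, take $u$ and $S$ as in the proof of Lemma 5, and put $D=\operatorname{diag}(S,I)$. The matrix $A-BD$ is symmetric and positive semidefinite. Inserting $x=(u,Gu)$ into (13) shows that it has a unit eigenvector $x_m$ with eigenvalue $O(m^{-2})$. Thus $\operatorname{cond}_m\ge cm^2$.

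Fix any $\theta>0$ and $\gamma$. Since $L^2=0$, the matrices $H=I-P^{-1}(A-BD)$ are bounded in $m$. Hence $\|H^kx_m-x_m\|\to0$ for each fixed $k$. For $x^*=D\mathbf 1$, sufficiently small errors evolve by $H$ during the first $k$ steps. So $g_m(k)\ge\|H^k\|$, and $R\ge1$. □

The next theorem concerns the shift $\Omega=D_A$ used in the experiments of [4]. Then $\theta=1+1/\alpha$. If $\varrho<1$, Theorem 1(i) gives $R=R(\alpha)<1$ for the NSOR method and every $\alpha>0$.

**Theorem 3.** *Let $\Omega=D_A$. No algorithm decides, for rational and possibly nonsymmetric stencil pairs with $\varrho<1$, whether $\alpha=8$ minimizes the NSOR factor $R(\alpha)$ over $\alpha>0$. This remains true for five-point stencils, or alternatively for $s=14$.*

**Proof.** Build (5) from an instance of Lemma 2(i), using $\theta_0=9/8$, $r=1/4$ and a fixed rational $0<\varepsilon<\min\{\varepsilon_0,1/4\}$. Then $h_0=5/32$. At each node add two further unknowns, uncoupled from the rest, with

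$$A'=\begin{pmatrix}1&13/16\\-13/16&1\end{pmatrix},\qquad B'=0 .$$

The resulting pair has $\varrho<1$. Keep it fixed and let $\theta>1$ vary. Then $R=\max\{R_1,R_2\}$, where $R_1$ belongs to (5) and $R_2$ to the added block.

The number $R_2$ is the largest modulus of a zero of $h(\lambda)^2+(13/16)^2\lambda$. At $\theta=\theta_0$ the zeros are $-1/4$ and $-4/81$. For general $\theta$, the value of this polynomial at $-1/4$ is

$$(5\theta/4-1)^2-(13/32)^2 .$$

It is negative for $1<\theta<\theta_0$ and positive for $\theta>\theta_0$. Hence $R_2>1/4$ for $1<\theta<\theta_0$, $R_2=1/4$ at $\theta_0$, and $R_2<1/4$ slightly to the right of $\theta_0$. By Lemma 5, $R=1/4$ at $\theta_0$ for every $F$.

*Case 1: $F$ has no pattern.* Then $R_1<1/4$ at $\theta_0$. Near $\theta_0$, one step of (2) is uniformly Lipschitz in $e$, and it changes by at most $C|\theta-\theta_0|\,\|e\|$ when $\theta$ varies. So $g_m(k)$ is continuous in $\theta$, uniformly in $m$, for each $k$. It follows that $R_1<1/4$ near $\theta_0$. Thus $R<1/4$ slightly to the right of $\theta_0$, and $\alpha=8$ is not optimal.

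*Case 2: $F$ has a pattern.* Let $\theta>\theta_0$. Define $Q$ and $Z$ with this $\theta$ in $h$, keeping $\kappa$ and $\sigma$ unchanged. Formula (12) remains valid.

The point $\lambda_1=1-(1-h_0)/\theta$ satisfies $\lambda_1>1/4$ and $h(\lambda_1)=h_0$. Therefore $Q(\lambda_1,0)<1$, and Lemma 3(ii) gives $u^TZ(\lambda_1)u<0$ for large $m$. On the other hand, $Q(1,\nu)\ge(1-\varepsilon^2)/\kappa>1$, so $Z(1)$ is positive definite.

Since $h>0$ on $[\lambda_1,1]$, the matrix $Z$ is singular somewhere in this interval. By (12), $R_1\ge\lambda_1>1/4$. Together with the bound on $R_2$ for $\theta<\theta_0$, this shows that $\alpha=8$ is the unique minimizer.

Lemma 2(i) completes the proof. □

### 3.3. A Finite-Grid Test

Although size independence cannot be decided, it has a finite certificate when $|\gamma|\ell<\theta$.

**Theorem 4.** *Let $A,B$ be any stencils with $D_A=I$, and let $\mathcal K$ be a compact set of pairs $(\theta,\gamma)$ with $|\gamma|\ell<\theta$. There are $C,c>0$ such that, for all parameters in $\mathcal K$ and all $k,m,m'\ge1$,*

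$$g_{m'}(k)\le2g_m(k)+C^k\exp(-c\min\{m,m'\}).\tag{14}$$

*Consequently, there is $C_1$ such that the following holds for $0<\zeta\le1/4$ and $m'\ge m\ge C_1(k+\log(1/\zeta))$.*

*(i) If $g_m(k)\le\zeta$, then $g_{m'}(k)\le3\zeta$. In particular, $R<1$.*

*(ii) If $g_{m'}(k)\le\zeta/3$, then $g_m(k)\le\zeta$.*

**Proof.** Let $d_0$ be the radius of the stencils. Fix $\mu>0$ with $\exp(2\mu d_0)|\gamma|\ell<\theta$ on $\mathcal K$. For a square $Y\subset\mathbb Z^2$ put

$$\phi(p)=\phi_Y(p)=\exp(-\mu\operatorname{dist}(p,Y)).$$

Conjugation by $\phi$ or $\phi^2$ multiplies each entry of $L$, $A$ and $B$ by at most $\exp(2\mu d_0)$. By the Neumann series for $P^{-1}$, one step of (2) is therefore Lipschitz in each of the norms $\|\cdot\|$, $\|\phi\,\cdot\|$ and $\|\phi^2\cdot\|$. The constant is uniform in $Y$, $x^*$, the parameters, and the size and position of the grid.

Put $d=\lfloor\min\{m,m'\}/4\rfloor$. Since $g_{m'}(k)\le C^k$, we may assume $d\ge1$. Partition $\mathbb Z^2$ into squares $Y$ of side $2d$, and let $X$ be the concentric square of side $4d$. The square $X$ cannot protrude from two opposite sides of $\Lambda_{m'}$. So, if $Y$ meets $\Lambda_{m'}$, some translate $\Lambda$ of $\Lambda_m$ satisfies $\Lambda\cap X=\Lambda_{m'}\cap X$.

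Let $e^{(k)}$ be an error sequence on $\Lambda_{m'}$ for the solution $x^*$. Let $\hat e^{(k)}$ be the error sequence on $\Lambda$ with data $\mathbf 1_Xx^*$ and $\mathbf 1_Xe^{(0)}$.

The sequence $\mathbf 1_Xe^{(k)}$ satisfies the recursion for $\hat e^{(k)}$ up to a defect $\Delta^{(k)}$, and

$$\|\phi\Delta^{(k)}\|\le C\big(\|\phi e^{(k)}\|+\|\phi e^{(k+1)}\|\big)\le C^{k+1}\|\phi e^{(0)}\| .$$

The defect vanishes at nodes whose $d_0$-neighborhood lies in $X$. At all other nodes, $\phi\le\exp(-\mu(d-d_0))$. The Lipschitz bound in $\|\phi^2\cdot\|$ now gives, by induction,

$$\|\phi^2(\mathbf 1_Xe^{(k)}-\hat e^{(k)})\|\le C^k\exp(-\mu d)\|\phi e^{(0)}\| .$$

Since $\phi=1$ on $Y$,

$$\|\mathbf 1_Ye^{(k)}\|\le g_m(k)\|\mathbf 1_Xe^{(0)}\|+C^k\exp(-\mu d)\|\phi_Ye^{(0)}\| .$$

Each node lies in four of the squares $X$, and $\sum_Y\phi_Y(p)^2\le C$. Taking the Euclidean norm over $Y$ proves (14).

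For (i) and (ii), choose $C_1$ so that the last term of (14) is at most $\zeta/3$, and use (14) in both directions. □

**Remark 1.** *We compare these results with [4].*

*(i) For $\Omega=\omega D_A$, the condition on $\alpha$ in [4, Theorem 1] is $\theta\ge1$. Theorem 1 shows that, for block stencils, widening the known sufficient conditions cannot end in a decidable necessary and sufficient condition. For $\theta<1$ one may take $\varrho_0<1$. The undecidable instances then satisfy the matrix hypotheses of [4], and $\operatorname{cond}_m\le(1-\varrho_0)^{-1}$.*

*(ii) Theorem 4 justifies a worst-case form of the tuning strategy in [4]. Suppose that $k$ is the least number of steps in which some parameter in $\mathcal K$ reaches the tolerance $\zeta$ on $\Lambda_m$, and that $m\ge C_1(k+\log(1/\zeta))$. On every larger grid, that parameter reaches $3\zeta$ in $k$ steps, and no parameter in $\mathcal K$ reaches $\zeta/3$ sooner.*

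*(iii) Under the hypothesis of Theorem 4, $R<1$ holds exactly when the test in part (i) succeeds with $\zeta=1/4$ for some $m$ and $k$. Otherwise, reducing the worst-case error by a factor of four takes more than $m/C_1-\log4$ steps on every grid. Thus the iteration count is either eventually bounded or at least linear in $m$.*

## 4. The Test Problems

The experiments in [4] use one right-hand side and one initial vector for each grid, so they need a separate argument. Let $l=1$ for their first example and $l=3/2$ for their second. Put

$$\hat{\mathcal M}=\operatorname{Tridiag}\big(-lI,\ \operatorname{tridiag}(-l,4,l-2),\ (l-2)I\big),\qquad \mathcal M=\hat{\mathcal M}-I .$$

The LCP with matrix $\mathcal M$ and vector $q=-1.2\,\mathcal M\mathbf 1$ corresponds to (1) with $A=\mathcal M+I$, $B=\mathcal M-I$ and $b=q$, through $z=|x|-x$. The NSOR method is run with $\Omega=D_A=4I$ from $x^{(0)}=(1,0,1,0,\dots)^T$. It stops when

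$$\mathrm{RES}_m(k)=\|Ax^{(k)}-B|x^{(k)}|-b\|/\|b\|<10^{-6}.$$

These problems lie outside the convergence theorem of [4]. With $c_m=\sqrt{l(2-l)}\cos\frac{\pi}{m+1}$, the smallest eigenvalue of $\mathcal M$ is $3-4c_m$. It is negative for $m\ge6$, so $\mathcal M$ is not an M-matrix. The spectral radius required there to be below $1$ equals $\frac12+2c_m>2$. Nevertheless, the iteration count stabilizes.

**Proposition 1.** *Let $\alpha>0$, and put $\vartheta=4+4/\alpha$, $a_1=1-2/(\vartheta-2l)$ and $a_2=1-2/\vartheta$. For each fixed $k$ and even $m\to\infty$,*

$$\mathrm{RES}_m(k)=\tfrac16\big(a_1^{2k}+25a_2^{2k}\big)^{1/2}+O(m^{-1/2}).$$

*Let $k_*$ be the first index at which the leading term is below $10^{-6}$. For all large even $m$ the iteration stops at step $k_*$, or possibly at $k_*-1$ if the leading term there equals $10^{-6}$.*

**Proof.** For even $m$, the field $\chi=2x^{(0)}-\mathbf 1$ alternates in one grid direction and is constant in the other. Put

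$$\bar x^{(k)}=(0.6-0.1\,a_1^k)\mathbf 1+0.5\,a_2^k\chi .$$

Then $\bar x^{(0)}=x^{(0)}$. Since $|a_1|,|a_2|<1$, we also have $\bar x^{(k)}\ge0$.

Here $P=\vartheta I-L$. At interior nodes, $b=1.2$, $P\mathbf 1=(\vartheta-2l)\mathbf 1$ and $P\chi=\vartheta\chi$. Since $A-B=2I$, the residual of $\bar x^{(k)}$ at these nodes is $2(\bar x^{(k)}-0.6\,\mathbf 1)$.

Hence $\bar x^{(k)}$ satisfies the NSOR recursion, multiplied by $P$, up to a bounded defect on the $4m-4$ boundary nodes. As $\|P^{-1}\|\le(\vartheta-2l)^{-1}$, it follows that $\|x^{(k)}-\bar x^{(k)}\|=O(\sqrt m)$ for fixed $k$.

The formula now follows from $\mathbf 1^T\chi=0$ and $\|b\|=1.2\,m+O(1)$. Its leading term decreases strictly to zero, which gives the last assertion. □

For the values $\alpha=4.34$ and $\alpha=41.5$ used in [4] at $m=100$, the limiting counts are $k_*=27$ and $k_*=63$. The counts reported at that size are $28$ and $70$.

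Proposition 1 concerns the relative residual, in which the boundary has vanishing weight. It does not assert convergence on a fixed grid. Its proof also shows that the bulk of the iterates approaches $x=0.6$, that is, $z=0$, rather than the prescribed solution $z^*=1.2\,\mathbf 1$.

## 5. Concluding Remarks

For constant-coefficient block stencils, no algorithm determines whether the NSOR method is size-independent or whether a given parameter is exactly optimal. For the first question, this is so even when every individual grid problem is known to be solved by the method. When $|\gamma|\ell<\theta$, size independence can still be confirmed on a single grid whenever it holds.

Our reductions use either arbitrarily many unknowns per node or arbitrarily wide stencils. They leave open the scalar case $s=1$ and the case of five-point stencils with fixed $s$. They also do not exclude an algorithm for finding nearly optimal parameters.
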